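# Near-Optimal Client Selection for Federated Learning on Fresh Datasets: A Polynomial-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Federated Learning (FL) on fresh datasets, a server pays clients to update their data, subject to a budget in every round. Wu et al. reduced client selection in this setting to minimizing the long-run weighted Age of Information (AoI). They stated an approximation ratio of $(18N-2)/(M-1)$, where $N$ is the number of clients and $M$ is the number of times the budget covers the largest price. To our knowledge, the best ratio previously available for arbitrary prices is 2. We obtain ratio $1+\varepsilon$ in polynomial time for every fixed $\varepsilon>0$. The result holds for all weights, prices and budgets, has no additive error, and never exceeds the budget. Unless P = NP, the running time cannot also be polynomial in $1/\varepsilon$. We further show that the earlier index policy has an unbounded ratio on three clients.**

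***Index Terms*—Federated Learning, Age of Information, Client Selection, Approximation Scheme.**

## I. Introduction

Federated Learning (FL) [1] trains a shared model on data that stay with the clients. When these data become stale, the server must decide whom to pay for an update. Wu et al. [3] measure staleness by the Age of Information (AoI) [2]. Their convergence bound depends on client selection through a weighted sum of ages, which they minimize under a per-round budget. Their main guarantee [3, Theorem 3] states that a Whittle-index policy, WICS, has ratio below $(18N-2)/(M-1)$.

Better ratios follow from other work. Talak et al. [5] obtain ratio 2 for any family of feasible sets. For equal prices, Bar-Noy et al. [6] obtain 1.57. Kenyon et al. [7] give a polynomial-time approximation scheme (PTAS) for data broadcast. That setting has equal prices, a constant number of selections per round, and a positive cost even for an item that was just served.

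Two obstacles separate these results from a PTAS for the problem of [3]. Firstly, a selected client has age zero. The optimum can therefore be exponentially smaller than a single client's weight, and reserving an $\varepsilon$ fraction of the rounds for other clients can be far too expensive. Secondly, each round is a knapsack shared by arbitrarily many clients with very different update frequencies. Prices cannot be rounded up, because the budget is hard.

We address the first obstacle by treating a rare round that omits important clients as a bin bought for a fee. For the second, we divide the clients into bands by value per unit price. We prove that, at each time scale, only one band needs to receive room on behalf of slower clients. This separates a large dynamic program into polynomial-size tables. The contributions are as follows:

- We prove a structure theorem for near-optimal schedules (Theorem 1).
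- We design Multi-Scale Client Selection (MSCS), which achieves ratio $1+\varepsilon$ in polynomial time on every instance (Theorem 2, the main result). To our knowledge, it is the first PTAS for this problem.
- We rule out a fully polynomial scheme unless P = NP. We also show that the ratio stated for WICS fails for the objective as defined in [3] (Theorem 3).

Sec. II states the problem, and Sec. III analyzes its structure. Sec. IV presents MSCS, and Sec. V evaluates the guarantee. Secs. VI and VII give related work and conclusions. All proofs are in the Appendix.

## II. System Overview and Problem Formulation

### A. Federated Learning with Dataset Updates

We use the model of [3]. Each client $i\in\mathcal N=\{1,\dots,N\}$ has a price $p_i>0$ and a weight $\phi_i>0$. We write $p(S)$ and $\phi(S)$ for sums over a set $S$, and call $S$ *feasible* if $p(S)\le B$. In slot $t$, the server serves a feasible set $S_t$, whose members update their datasets. Ages satisfy $\Delta_i(0)=0$ and

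$$\Delta_i(t)=\mathbb 1_{\{i\notin S_t\}}\,[\Delta_i(t-1)+1].$$

The selection-dependent part of the convergence bound in [3, Theorem 1] is proportional to $\sum_{t,i}\phi_i\Delta_i(t)$.

### B. Problem Formulation

For a possibly randomized policy $\pi$, let

$$C_T(\pi)=\frac1T\sum_{t=1}^T\sum_{i=1}^N\phi_i\,\mathbb E\Delta_i(t).$$

Up to the factor $1/N$, the infinite-horizon Problem P2 of [3] is

$$\mathbf{P2}:\qquad \mathrm{OPT}=\inf_\pi\ \liminf_{T\to\infty}C_T(\pi).$$

All inputs are rational and written in binary. We assume $\max_i p_i\le B<p(\mathcal N)$, since otherwise OPT is infinite or zero.

In the construction, $\varepsilon\le1/4$ is a power of $1/2$. We prove ratio $1+O(\varepsilon)$ and then rescale $\varepsilon$. The notation $O(\cdot)$ hides absolute constants, and $O_\varepsilon(\cdot)$ hides constants that depend only on $\varepsilon$.

TABLE I. MAJOR NOTATION

| Symbol | Meaning |
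|---|---|
| $\Lambda$ | cost of the baseline policy |
| $\tau_i,\ H_i,\ r_i$ | time scale, age cap and rate of client $i$ |
| $L_\ell$ | block length at level $\ell$ |
| $z(g)$ | capacity of a bin with fee $g$ |
| $\gamma_\ell,\ z_\ell,\ b(\ell)$ | largest fee, largest capacity and band of level $\ell$ |
| $m$ | bound on the number of levels in a segment |

## III. Structural Analysis

### A. Time Scales

We start from a stationary randomized policy, as in [5].

**Lemma 1** (Baseline). *In polynomial time one can compute a distribution $\mu$ on feasible sets, with inclusion probabilities $x_i>0$, such that $\Lambda=\sum_i\phi_i(1/x_i-1)$ satisfies $\mathrm{OPT}\le\Lambda\le72\,\mathrm{OPT}$.*

Call $\mathcal C=\{i:x_i>1/2\}$ the *core*. Let $\tau_i$ be the least power of two that is at least $\max\{2,1/x_i\}$, and put $H_i=\tau_i/\varepsilon$. The *mass* of a non-core client is $\phi_i\tau_i$. Such a client has $\tau_i\le4(1/x_i-1)$, so

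$$\sum_{i\notin\mathcal C}\phi_i\tau_i\le4\Lambda. \tag{1}$$

Since $\sum_i\phi_i(1-x_i)\le\Lambda$, we can fix a set $S^\circ$ in the support of $\mu$ with $\phi(\mathcal N\setminus S^\circ)\le\Lambda$.

The *capped age* of client $i$ is $\min\{\Delta_i,H_i\}$, and the *capped cost* is the weighted sum of capped ages. For a periodic schedule, ages are measured in its two-sided extension. We use two facts.

- **(F1)** Removing one service of $i$ raises its total capped age by at most $H_i^2$, since at most $H_i$ slots are affected.
- **(F2)** Inserting one slot raises that total by at most $H_i$, since at most one gap between services grows by one.

### B. Levels, Bands and Segments

Set

$$G=\varepsilon^{-3},\quad W=G^{2/\varepsilon^2},\quad \Gamma=W^3,\quad \Theta=\Gamma^{2/\varepsilon^2},\quad \eta=\frac{\varepsilon^3}{W\Theta},$$

and let $h=\lceil\log_2N\rceil+1$ and $m=h/\varepsilon^2$. We apply the shifting technique [8] three times. Each application has its own offset $a\in\{0,\dots,\varepsilon^{-2}-1\}$ and *sets aside* some non-core clients.

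1. **Levels.** Put $L_{-1}=1$ and $L_\ell=G^{2a+2}W^\ell$ for $\ell\ge0$. Client $i$ has level $\ell$ if $L_{\ell-1}<\tau_i\le L_\ell$. Set it aside if $\tau_i\in(L_j/G,\,GL_j)$ for some $j\ge0$. We use only levels up to the highest client level $\ell_{\max}$.
2. **Bands.** Put $R_\beta=\Gamma^{2a}\Theta^\beta$ for $\beta\in\mathbb Z$. Numbers in $[R_\beta,R_{\beta+1})$ have band $\beta$. A client of positive level has the band of its *rate* $r_i=\phi_i\tau_i^2/p_i$. Set it aside if $r_i\in(R_\beta/\Gamma,\,\Gamma R_\beta)$ for some $\beta$.
3. **Segments.** Divide the levels into intervals, called segments, that start at $0$ and at $1+ah+jm$ for $j\ge0$. Each has at most $m$ levels. In every segment except the first, set aside the clients of the lowest $h$ levels.

In each application, different offsets set aside disjoint sets. We choose the offset that sets aside the least mass. By (1),

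$$\sum_{i\text{ set aside}}\phi_iH_i\le12\varepsilon\Lambda. \tag{2}$$

Core clients have level 0. Every retained client of level $\ell$ satisfies

$$\tau_i\le L_\ell/G,\qquad\text{and}\qquad GL_{\ell-1}\le\tau_i\le WL_{\ell-1}\ \text{ if }\ell\ge1. \tag{3}$$

If a retained client's band is above the band of a number $\rho$, then $r_i\ge\Gamma\rho$. If it is below, then $r_i\le\rho/\Gamma$.

### B. Buying Room from the Core

Let $\gamma_0=2\Lambda L_0$. A *fee* is a number $\gamma_0(1+\varepsilon)^j$ with integer $j\ge0$. For each fee $g$, choose $D_g\subseteq\mathcal C$ such that

$$\phi(D_g)\le(1+\varepsilon)g,\qquad p(D_g)\ge\max\{p(D):D\subseteq\mathcal C,\ \phi(D)\le g\}.$$

To compute $D_g$, round the weights down to multiples of $\varepsilon g/N$ and run the knapsack dynamic program [9]. By reusing sets found for smaller fees, we may assume that

$$z(g)=B-p(\mathcal C\setminus D_g)$$

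is nondecreasing. The set $S^\circ$ shows that $z(g)\ge0$.

A *bin* with fee $g$ holds non-core clients of total price at most $z(g)$. A *relaxed schedule* is a periodic sequence of feasible sets, together with any number of bins attached to each slot. A bin serves its clients in that slot. The *value* of a relaxed schedule is its capped cost plus its fees, averaged per slot.

**Lemma 2** (Realization). *A relaxed schedule of value $X$ yields a policy $\pi$ for P2 with $C_T(\pi)\le(1+7\varepsilon)X+\varepsilon\Lambda$ for every $T$.*

### D. Structured Solutions

A level-$\ell$ *block* is an aligned interval of $L_\ell$ slots. Its *windows* are its aligned subintervals of $L_{\ell-1}$ slots, of which there are at most $W$.

A *pattern* for a level-$\ell$ client $i$ is a set of windows in a level-$\ell$ block. Each chosen window creates a *job* of size $p_i$, to be served within that window. The pattern's *charge* is

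$$\phi_i\sum_{t\in\text{block}}\min\{H_i,\ t-s(t)\}.$$

Here $s(t)$ is the first slot of the latest chosen window that ends by slot $t$, or $-\infty$ if there is none. If all jobs are served, the charge bounds the client's capped cost in the block. As in (F1), deleting one job raises the charge by at most

$$\phi_iH_i^2=r_ip_i/\varepsilon^2. \tag{4}$$

Let $Q$ be the least power of $1+\varepsilon$ that is at least $W^2$. A *profile* for a segment assigns a fee $\gamma_\ell\le2\Lambda L_\ell$ to each of its levels, with $\gamma_\ell\le\gamma_{\ell+1}\le Q\gamma_\ell$. At level 0 this agrees with the definition of $\gamma_0$. Put $z_\ell=z(\gamma_\ell)$, and let $b(\ell)$ be the band of $\gamma_\ell/z_\ell$. If $z_\ell=0$, let $b(\ell)=\infty$, an extra band with no clients.

Given a profile, some clients are served separately. Let $E_{\ell k}$ consist of the retained clients $i$ of level $k\ge1$ for which $\ell$ is the least level in the segment such that

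$$\ell\le k,\qquad p_i\le z_\ell,\qquad \mathrm{band}(i)>b(\ell).$$

Call $E_{\ell k}$ *dedicated* if $\ell<k$, or if $\ell=k$ and $p(E_{kk})>z_k$. Pack each dedicated set by Next Fit into bins of fee $\gamma_\ell$, and repeat these bins every $L_{k-1}/\varepsilon$ slots. The *dedicated cost* is their total fee per slot, plus $\phi_iL_{k-1}/\varepsilon$ for each dedicated client $i$ of level $k$.

The other retained clients form the following problem. A *container* of level 0 is a slot, with capacity $B$. A container of level $\ell\ge1$ is a bin of fee at most $\gamma_\ell$ assigned to a level-$\ell$ window.

**Problem P3.** Fix a segment, a profile, and one block of the segment's highest level. Choose a pattern for each client in each of its blocks. Pack every job into a container that lies within its window and whose level belongs to the segment and is at most the client's level. Minimize charges plus fees per slot, subject to two rules.

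- **(R1)** If a job of level $k\ge1$ and band $\beta$ uses a level-$\ell$ container, then $\beta\ge b(\ell)$, and $\beta\le b(j)$ for all $\ell\le j<k$.
- **(R2)** In each window of level $\ell\ge1$, at most $\Gamma$ level-$\ell$ bins contain jobs of bands above $b(\ell)$.

**Theorem 1** (Structure). *There are profiles for which the dedicated costs and the optimal values of P3, summed over all segments, total at most $\mathrm{OPT}+O(\varepsilon)\Lambda$.*

By (R1), a level-$\ell$ container takes jobs from higher levels only if they have band $b(\ell)$. This lets the algorithm track one band at a time.

## IV. Problem Deduction and Algorithm Design

### A. Compressing the Instance

For multisets of sizes, write $A'\preceq A$ if the elements of $A'$ can be packed into the elements of $A$, viewed as capacities. This relation is transitive. Let $\mathrm{vol}(A)$ be the sum of the sizes in $A$. The next lemma builds on linear grouping [10] and grouping by volume [11]. Its bound is independent of the range of the sizes.

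**Lemma 3** (Compression). *Given $A$, one can compute in polynomial time a multiset $A'$, a submultiset $Z\subseteq A$, and a packing of $A\setminus Z$ into $A'$, such that*

$$A'\preceq A,\qquad |A'|\le|A|,\qquad \mathrm{vol}(Z)\le10\eta\,\mathrm{vol}(A).$$

*The multiset $A'$ has at most $2\eta^{-4}$ distinct sizes, all of which occur in $A$.*

Our second tool adapts the partial enumeration method of [12].

**Lemma 4** (Selection). *Consider $D$ nonnegative capacities and a set of items. Each item has a list of options, each with a cost and a nonnegative load vector. Item $i$ has a zero-load option costing at most $a_i$ more than its cheapest option. At most one option per item is marked exempt. For fixed $D$ and $\eta$, one can find in polynomial time a feasible choice of one option per item whose cost is at most*

$$\mathrm{cost}(\sigma)+\eta\sum_{i:\ \sigma_i\text{ not exempt}}a_i$$

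*for every feasible choice $\sigma$.*

Fix a segment and a profile. Group the positive-level clients of P3 by their band, by $\tau_i$, and by the value $\kappa$ of $\phi_i/p_i$ rounded up to a power of $1+\varepsilon$. Compress the prices in each group by Lemma 3. Each resulting size $p'$ becomes a *virtual client* with price $p'$, weight $\kappa p'$, and the group's band and time scale.

Within one level and band, both $\tau_i$ and $\phi_i/p_i=r_i/\tau_i^2$ vary by factors of $O_\varepsilon(1)$. Each level and band therefore has $O_\varepsilon(1)$ types of virtual clients.

### B. Dynamic Programming

Jobs that await a container are represented by *tokens*, each with a size and a label. Tokens with the same size and label are of the same *kind*.

To *trim* a multiset, round the multiplicity of each kind down to its leading $\lceil\log_2(m/\eta)\rceil+1$ binary digits. This loses at most an $\eta/m$ fraction of the volume.

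Divide the segment into *epochs* of $\lceil\sqrt m\rceil$ consecutive levels, one of which may be shorter. We compress tokens once when they leave the epoch that created them, in the spirit of the merge-and-reduce summaries of [13].

A *move* at level $\ell\ge1$, for band $\beta$ and incoming multiset $A$, acts on one block as follows.

1. Choose patterns for the virtual clients of level $\ell$ and band $\beta$. Each job becomes a token with label $\ell$ in its window. Also distribute the tokens of $A$ among the windows.
2. In each window $w$, split the tokens into a *kept* part $K_w$ and a *passed* part $A_w$. Trim both, and then compress $K_w$.
3. If $\ell$ is the lowest level of its epoch, jointly compress the tokens of $A_w$ whose labels are levels of that epoch. Label the results with the epoch, and trim again.

The move's *value* is the sum of its pattern charges plus $\sum_wV_{\ell-1,\beta}(A_w)$. We now define the tables $V$. The index $\beta$ ranges over the bands of the clients and the values $b(\ell)$.

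**(a) Inactive entries.** Suppose that $\ell$ lies below the segment, or $\beta>b(\ell)$, or $\ell=0$ and $\beta\ne b(0)$. Set $V_{\ell,\beta}(\emptyset)=0$, and $V_{\ell,\beta}(A)=\infty$ for $A\neq\emptyset$.

**(b) The case $\ell\ge1$, $\beta<b(\ell)$.** Let $V_{\ell,\beta}(A)$ be the least value of a move that keeps no tokens.

**(c) The case $\ell\ge1$, $\beta=b(\ell)$.** Enumerate a move, at most $\Gamma$ *shared* level-$\ell$ bins per window with their fees, and a feasible placement of some tokens of each $K_w$ into the shared bins of $w$. Pack the rest of each $K_w$ into further level-$\ell$ bins of minimum total fee.

Apply Lemma 4 to the remaining capacities of the shared bins. Every band $\beta'>\beta$ is an item. An option is a move for $(\ell,\beta',\emptyset)$ of finite value, together with a placement of all its kept tokens into shared bins of their windows. Its cost is the value of the move. No option is exempt, and

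$$a_{\beta'}=L_\ell\sum_i\phi_iH_i,$$

where the sum is over the virtual clients of level $\ell$ and band $\beta'$. The required zero-load option is obtained from the cheapest option by deleting its kept jobs from the patterns.

Let $V_{\ell,\beta}(A)$ be the least total found for the move, the fees and the selected options.

**(d) The case $\ell=0$, $\beta=b(0)$.** Compress $A$ and enumerate its feasible placements into the $L_0$ slots. Apply Lemma 4 to the remaining capacities, with the level-0 clients as items and their patterns as options. The full pattern is exempt, and $a_i=\phi_iH_iL_0$. Let $V_{0,\beta}(A)$ be the least total charge found, or $\infty$ if there is no placement.

For the highest level $u$ of the segment, put

$$V^*=\frac1{L_u}\sum_\beta V_{u,\beta}(\emptyset).$$

### C. The MSCS Algorithm

> **Algorithm 1: Multi-Scale Client Selection**
>
> **Input:** weights, prices, budget $B$, accuracy $\varepsilon$.
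> **Output:** a client selection policy.
>
> 1. Compute the baseline, levels, bands, segments and bin capacities.
> 2. For each segment and each of its profiles, compute the dedicated cost and $V^*$.
> 3. For each segment, keep a profile that minimizes their sum.
> 4. Repeat the stored solutions periodically and superpose them with the dedicated bins. This implicitly defines a relaxed schedule.
> 5. Return the policy given by Lemma 2.

**Theorem 2** (Approximate Optimality). *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm that, given any instance of P2, outputs a number $U$ and a description of a randomized policy $\pi$ such that*

$$C_T(\pi)\le U\le(1+\varepsilon)\,\mathrm{OPT}\qquad\text{for every }T\ge1.$$

*Every set selected by $\pi$ respects the budget and is generated in expected polynomial time.*

If the age of a served client is defined as 1, every policy's cost grows by $\phi(\mathcal N)$. The same ratio therefore holds under that convention as well.

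## V. Performance Evaluation

Our evaluation is analytical. We ask whether Theorem 2 can be made fully polynomial, and whether WICS could have a comparable guarantee. WICS sorts clients by decreasing index $(\Delta_i+1)(\Delta_i+2)B\phi_i/(2p_i)$ and serves the longest prefix that fits the budget.

**Theorem 3** (Limits).

*(i) Unless P = NP, no algorithm meets the guarantee of Theorem 2 in time polynomial in both the input length and $1/\varepsilon$.*

*(ii) The ratio of WICS on P2 is unbounded on instances with $N=3$ and $M=\lfloor B/\max_ip_i\rfloor=2$.*

For the instances in (ii), the bound stated in [3] equals 52. That bound thus fails for ages that reset to zero, and a guarantee such as Theorem 2 requires a different policy.

## VI. Related Work

**Client Selection for FL:** The model and Problem P2 are due to Wu et al. [3], who continued the study in [4]. Wang et al. [15] minimize AoI in distributed optimization under long-term constraints on the weights of the scheduled devices. In P2, the budget must hold in every slot.

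**Age of Information:** Kadota et al. [16] analyze randomized, Max-Weight and Whittle policies on one channel. Talak et al. [5, Theorem 3] allow arbitrary feasible sets and prove $A\le2A^*-1$ for an optimized stationary policy, with normalized weights and ages starting at 1. Subtracting 1 gives ratio 2 for P2. This is the closest earlier guarantee we know for arbitrary prices.

**Periodic Scheduling:** With equal prices, P2 is a maintenance scheduling problem [17], [6]. The closest approximation scheme is that of Kenyon et al. [7], from which we take the idea of inserting random slots to serve negligible items. Approximation schemes are also known for recharging bandits [18] and pinwheel scheduling [19], which serve one item per slot. Mendoza-Cadena et al. [20] allow combinatorial constraints and bound the maximum weighted age. These results do not give a PTAS for average age under a knapsack constraint.

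## VII. Conclusion

Budgeted client selection for weighted AoI admits a PTAS on all instances, and admits no fully polynomial scheme unless P = NP. The guarantee concerns the age term of the convergence bound in [3], so it is not a ratio for the training loss itself. The exponent of the running time grows very quickly with $1/\varepsilon$, and MSCS is not a practical scheduler. It remains open whether the exponent can be made independent of $\varepsilon$.

## Appendix

### A. Proof of Lemma 1

Put $\Phi=\phi(\mathcal N)$ and $d(S)=\phi(\mathcal N\setminus S)$. Every feasible set has $d(S)\in[\phi_{\min},\Phi]$. By knapsack scaling, compute for each $i$ a feasible set $S^i\ni i$ for which $d(S^i)$ is at most twice the minimum over such sets.

For each $g=2^j\phi_{\min}\le2\Phi$ with $j\ge0$, let $P_g$ be the set of $v\in[0,1]^N$ such that

$$p\cdot v\le B,\qquad \phi\cdot(\mathbf 1-v)\le g,\qquad v_i=1\text{ if }\phi_i>g,\qquad v_i=0\text{ if }d(S^i)>2g.$$

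It contains the indicator vector of every feasible $S$ with $d(S)\le g$. We ignore empty $P_g$.

Let $K$ be the least power of two above $6N\Phi/\phi_{\min}$, and put $\psi(y)=\max_{k\in\{1,2,4,\dots,K\}}k(1-ky)$. Minimize

$$\sum_g\lambda_g\,g+\sum_i\phi_i\psi(v_i)$$

over probability vectors $\lambda$ and vectors $v=\sum_g\lambda_gv^g$ with $v^g\in P_g$. This is a polynomial-size linear program in the variables $\lambda_g$ and $\lambda_gv^g$. Denote its value by LP.

A client served $yT$ times in $T$ slots has age below $k$ in at most $k(yT+1)$ slots. Its average age is therefore at least $\psi(y)-K^2/T$. Moreover, $d(S_t)$ is at most the cost of slot $t$. Rounding each $d(S_t)$ up to a value $g$ and letting $T\to\infty$ gives $\mathrm{LP}\le3\,\mathrm{OPT}$.

Round robin gives $\mathrm{OPT}\le N\Phi$, so an optimal solution has $v_i>1/(2K)$ for all $i$. If $v_i\le1/2$, taking $k\in(1/(4v_i),1/(2v_i)]$ gives $\psi(v_i)\ge1/(8v_i)$.

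Decompose each $v^g$ into polynomially many vertices of $P_g$. A vertex has at most two fractional coordinates. Its support is therefore covered by three feasible sets: the set of its unit coordinates, and $S^i$ for each fractional coordinate $i$, repeating a set if necessary. Each of them has $d\le3g$.

Define $\mu$ by sampling $g$, then a vertex, then one of its three sets uniformly. Then $x_i\ge v_i/3$. If $x_i\ge1/6$, then $1/x_i-1\le6(1-x_i)$. Otherwise $v_i<1/2$, and $1/x_i\le24\psi(v_i)$. Hence

$$\Lambda\le18\sum_g\lambda_gg+24\sum_i\phi_i\psi(v_i)\le72\,\mathrm{OPT}.$$

Independent sampling from $\mu$ gives client $i$ an expected age of at most $1/x_i-1$. Thus $\mathrm{OPT}\le\Lambda$. ∎

### B. Proof of Lemma 2

Replace each bin with contents $Y$ and fee $g$ by the three feasible slots

$$S^\circ,\qquad Y\cup(\mathcal C\setminus D_g),\qquad S^\circ,$$

inserted just before the slot to which the bin is attached.

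The capped cost of the clients in $\mathcal C\cap S^\circ$ rises by at most $\phi(D_g)\le(1+\varepsilon)g$. For every other client, the old service sequence is a subsequence of the new one. By (F2) and (1), their capped cost rises by at most

$$3(2\Lambda/\varepsilon+4\Lambda/\varepsilon)=18\Lambda/\varepsilon\le\varepsilon g,$$

since $g\ge\gamma_0\ge2\Lambda\varepsilon^{-6}$. Per original slot, the resulting sequence has capped cost at most $(1+2\varepsilon)X$ and length at most $1+3X/\gamma_0\le1+X/\Lambda$.

After each slot of this sequence, independently with probability $\varepsilon$, insert an independent sample from $\mu$. Consider an existing slot at which client $i$ had age $a$, possibly infinite. Its new expected age is at most $(1+\varepsilon)a$.

For a second bound, look back to the latest sample that contains $i$. In expectation, we pass $1/(\varepsilon x_i)\le H_i$ existing slots and $1/x_i-1\le\varepsilon H_i$ other samples. The new expected age is thus at most $(1+\varepsilon)\min\{a,H_i\}$.

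If a sample follows this slot, the expected age there is larger by at most $1-x_i$. The expected uncapped cost per original slot is therefore at most

$$(1+\varepsilon)^2(1+2\varepsilon)X+\varepsilon\Lambda(1+X/\Lambda)\le(1+7\varepsilon)X+\varepsilon\Lambda.$$

Each original slot has become a nonempty group of slots. Start at a uniformly random group of the period, so that the bound applies to the expected cost of every later group. The first $T$ slots lie within the first $T$ groups, and starting from age zero can only lower the cost. ∎

### C. Proof of Theorem 1

We modify a near-optimal schedule in six steps. Each step adds $O(\varepsilon)\Lambda$ per slot.

**Step 1: Creating bins.** There are arbitrarily long deterministic schedules of average cost at most $\mathrm{OPT}+\varepsilon\Lambda/2$. Cut one to a multiple of $L_{\ell_{\max}}$ slots and repeat it. Wrapping around adds at most $\sum_i\phi_iH_i^2$ to the capped cost of a period. For a long enough period, the capped cost per slot is at most $\mathrm{OPT}+\varepsilon\Lambda$. From now on, ignore the clients that were set aside.

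Let $d_t=\phi(\mathcal C\setminus S_t)$, whose average is at most $(1+\varepsilon)\Lambda$. Whenever $d_t>\gamma_0$, move $S_t\setminus\mathcal C$ into a bin with the least fee that is at least $d_t$. It fits by the definition of $z$. Replace the slot's own set by $S^\circ\cap\mathcal C$.

To account for this replacement, first serve the whole core, which saves at least $d_t$. Then remove $\mathcal C\setminus S^\circ$, which by (F1) costs at most $4\Lambda/\varepsilon^2\le\varepsilon d_t$. Including the fee, the net increase is at most $2\varepsilon d_t$.

The fees now total at most $2\Lambda$ per slot. Every slot carries non-core clients of total price at most $z_0$.

**Step 2: Passing to patterns.** Shift the schedule by a uniform offset in $\{0,\dots,L_0-1\}$. Give each client the pattern of the windows in which it is served, and retain one service per window.

For a level-0 client, a summand of the charge exceeds the capped age only at a slot that lies among the first $H_i$ of its block and does not serve $i$. The excess is at most $H_i$. A given slot is so placed with probability at most $H_i/L_0$. For a core client, the expected increase is at most $H_i^2/L_0\le\varepsilon$ times its capped cost. For any other level-0 client, it is at most $\phi_iH_i^2/L_0\le\varepsilon\phi_i\tau_i$ per slot. Fix an offset that is no worse than the average.

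For a client of level $\ell\ge1$, put $w=L_{\ell-1}$. Outside the first $H_i+w$ slots of a block, the summand at $t$ is at most $\min\{H_i,\Delta_i(t-w)\}+2w$. Indeed, if $\Delta_i(t-w)<H_i$, then the last service by time $t-w$ lies in the block, and its window ends by time $t$. By (3), the increase per slot is at most

$$\phi_i\left(2w+\frac{H_i(H_i+w)}{L_\ell}\right)\le4\varepsilon\phi_i\tau_i.$$

By (1), these increases total $O(\varepsilon)\Lambda$.

**Step 3: Choosing profiles.** Let $q_\ell\ge0$ be the least number such that at most a $1/L_\ell$ fraction of the slots have a bin of fee above $q_\ell$. Sort the slots by decreasing fee. The first $1/L_\ell$ fraction have fee at least $q_\ell$, so

$$q_\ell\le2\Lambda L_\ell,\qquad \sum_\ell q_\ell\left(\frac1{L_\ell}-\frac1{L_{\ell+1}}\right)\le2\Lambda.$$

In particular, $\sum_\ell q_\ell/L_\ell\le4\Lambda$. Define

$$\gamma_\ell=\max\Big\{2\Lambda L_0,\ \max_{\ell\le k\le\ell_{\max}}q_kQ^{\ell-k}\Big\}.$$

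The $q_\ell$ are nondecreasing, and each is zero or a fee. Since $Q\ge W^2$, the $\gamma_\ell$ form a profile on every segment. Summing geometric series gives

$$\sum_\ell\frac{\gamma_\ell}{L_\ell}\le4\Lambda+2\sum_k\frac{q_k}{L_k}\le12\Lambda. \tag{5}$$

Delete every level-$k$ job that lies in a bin of fee above $\gamma_k$. Client $i$ loses at most $1/L_k$ jobs per slot. By (3) and (4), this costs at most $\varepsilon\phi_i\tau_i$.

Remove empty bins. Give each remaining bin the level $\ell\ge1$ for which its fee lies in $(\gamma_{\ell-1},\gamma_\ell]$, and assign it to the level-$\ell$ window that contains its slot. All its jobs have level at least $\ell$, so this window lies within theirs.

**Step 4: Separating segments.** Consider a segment with lowest level $\ell^*\ge1$. Move each of its jobs that uses a container of level below $\ell^*$ into a private level-$\ell^*$ bin of fee $\gamma_{\ell^*}$. The job fits because $z_\ell$ is nondecreasing.

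The clients of this segment have windows of length at least $L_{\ell^*+h-1}\ge L_{\ell^*}N/\varepsilon$. The new fees are therefore at most $\varepsilon\gamma_{\ell^*}/L_{\ell^*}$ per slot, and (5) bounds their sum over the segments.

The fees still total $O(\Lambda)$ per slot, and every level-$\ell$ bin has fee at least $\gamma_\ell/Q$.

**Step 5: Removing low bands.** From each level-$\ell$ container, delete the jobs of positive level whose band is below $b(\ell)$. Their total size is at most $z_\ell$, and their rates are at most $\gamma_\ell/(\Gamma z_\ell)$. By (4), the cost is at most $\gamma_\ell/(\Gamma\varepsilon^2)$. For a bin, this is at most $\varepsilon$ times its fee. For a slot, it is at most $\varepsilon\Lambda$.

**Step 6: Handling high bands.** Remove the dedicated clients and pay the dedicated cost instead. Next Fit uses at most $2p(E_{\ell k})/z_\ell+1$ bins for a nonempty set $E_{\ell k}$. For a dedicated set with $\ell=k$, this is at most $3p(E_{kk})/z_k$.

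Every $i\in E_{\ell k}$ has $\gamma_\ell/z_\ell\le r_i/\Gamma$. By (3), the part of the fees that is proportional to prices contributes, per client and per slot, at most

$$\frac{3\varepsilon r_ip_i}{\Gamma L_{k-1}}\le3\varepsilon\phi_i\tau_i.$$

By (5), the additional bin for each pair $\ell<k$ contributes at most $\sum_{\ell<k}\varepsilon\gamma_\ell/L_{k-1}\le24\varepsilon\Lambda$ in total. The age terms satisfy $\phi_iL_{k-1}/\varepsilon\le\varepsilon^2\phi_i\tau_i$. The dedicated costs thus total $O(\varepsilon)\Lambda$.

Now consider a remaining job of level $k\ge1$ and band $\beta$ in a level-$\ell$ container. Step 5 gives $\beta\ge b(\ell)$. The job's size is at most $z_j$ for every $j\ge\ell$. Its client is not dedicated, so $\beta\le b(j)$ for $\ell\le j<k$. This proves (R1).

A job of band above $b(\ell)$ in a level-$\ell$ bin must therefore belong to a client in $E_{\ell\ell}$. This set is then not dedicated, so $p(E_{\ell\ell})\le z_\ell$. If a window has more than $\Gamma$ level-$\ell$ bins, move all such jobs into one new bin of fee $\gamma_\ell$. The window's level-$\ell$ fees grow by a factor of at most $1+Q/\Gamma\le1+\varepsilon$. This establishes (R2).

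Finally, choose the cheapest top-level block in each segment. It is a solution of P3 whose cost is at most the segment's average. ∎

### D. Proof of Lemma 3

Normalize $\mathrm{vol}(A)=1$, and split the sizes into ranges $[2^j,2^{j+1})$. Call a range *heavy* if its volume exceeds $\eta^3$. There are fewer than $\eta^{-3}$ heavy ranges.

Consider a heavy range with $n$ elements. If $n\le1/\eta$, keep it unchanged. Otherwise, sort it in decreasing order and form groups of $\lceil\eta n\rceil$ elements, the last possibly smaller. Round each element down to the minimum of its group. Put the first original group into $Z$, and pack each later original group into the preceding rounded group. This uses at most $1/\eta$ sizes and loses at most a $4\eta$ fraction of the range's volume.

Sort all other elements together in decreasing order. Cut the list into chunks, closing a chunk when its volume reaches $\eta$. There are at most $1/\eta$ closed chunks, and every chunk has volume at most $\eta+\eta^3$. Put the first chunk into $Z$.

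For a closed chunk with least size $P$, create $\lfloor s/P\rfloor$ copies of $P$ from each element $s$. Each of the intervals $[P,P/\eta)$ and $(\eta P,P]$ meets at most $\log_2(1/\eta)+1\le1/\eta$ ranges. Each therefore contains volume at most $\eta^2$ of the list. The copies consequently have total size at least $(1-\eta)(\eta-\eta^2)$.

Pack the elements of the next chunk that have size at most $\eta P$ into these copies by Next Fit. Put everything else in that chunk into $Z$. If the copies suffice, the loss is at most $\eta^2$. If they run out, each is at least a $1-\eta$ fraction full, so the packed volume is at least $\eta(1-\eta)^3$. In both cases the chunk loses at most $4\eta^2$.

The total loss is at most $4\eta+2\eta+4\eta=10\eta$. Let $A'$ consist of the kept elements, rounded elements and copies that receive something. Then $|A'|\le|A|$ and $A'\preceq A$, and there are at most $\eta^{-4}+\eta^{-1}$ distinct sizes. Unused copies need only be counted, so the running time is polynomial. ∎

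### E. Proof of Lemma 4

Let $k=D/\eta$. Enumerate all choices with at most $k$ non-exempt options. If $\sigma$ has more, guess its $k$ non-exempt items with the largest $a_i$, together with their options. Let $\theta$ be the least of these $a_i$. Every other item with $a_i>\theta$ is exempt in $\sigma$, so fix it accordingly.

Solve the linear relaxation for the remaining items. Including the fixed options, its value is at most $\mathrm{cost}(\sigma)$. It has one equality per item and $D$ capacity constraints, so an optimal vertex splits at most $D$ items. Give each split item its zero-load option. This preserves feasibility and adds at most

$$D\theta=\eta k\theta\le\eta\sum_{i:\ \sigma_i\text{ not exempt}}a_i.$$

Return the cheapest feasible choice found. ∎

### F. Proof of Theorem 2

Fix a segment and a profile. Let $\Omega$ be the mass of the segment's non-core clients, and let $J$ be the optimal value of P3.

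**Step 1: $V^*\le(1+O(\varepsilon))J+O(\varepsilon)\Omega$.** In each group, the virtual prices pack into the real prices. Let each virtual client copy the patterns and containers of the real client into which it is packed. This gives a virtual solution of P3 with cost at most $(1+\varepsilon)J$. Fix this solution.

Call a family $(A^\beta)_\beta$ of token multisets *housed* in a level-$\ell$ block if the following holds for each $\beta$. The multiset $A^\beta$ packs into those jobs of the fixed solution that have band $\beta$, have level above $\ell$, and lie in the block's containers of levels at most $\ell$.

We show by induction on $\ell$ that, for a housed family, $\sum_\beta V_{\ell,\beta}(A^\beta)$ is at most the solution's charges and fees at levels up to $\ell$ in the block, plus the error terms of Lemma 4.

By (R1), $A^\beta$ is empty for $\beta>b(\ell)$. At level 0, it is empty for every $\beta\ne b(0)$. Compression preserves packability because $A'\preceq A$. Case (d) therefore tries a placement that leaves room for the solution's level-0 patterns. This proves the claim at level 0. Below any other segment, the claim is trivial.

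For $\ell\ge1$, use the solution's patterns in every band, and house each new token in its own job. Send each token to the window of the container that houses it. Keep the token exactly when that container has level $\ell$. Trimming and compression preserve these packings.

By (R1), bands below $b(\ell)$ keep nothing, as case (b) requires. In case (c), take as shared bins those that contain higher bands. By (R2), there are at most $\Gamma$ per window. The moves of the higher bands then form a feasible choice in Lemma 4. The passed multisets are housed in their windows, which completes the induction.

At positive levels, the errors total at most $\eta\sum_i\phi_iH_i=O(\varepsilon)\Omega$ per slot, where the sum is over virtual clients. At level 0, we have $a_i\le W^2\phi_i$, and every non-exempt pattern has charge at least $\phi_i$. The error there is at most $\eta W^2\le\varepsilon$ times the charges.

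**Step 2: The tables yield a solution of cost at most $V^*+O(\varepsilon)\Omega$.** Expand the stored choices from the top level down. In each block of positive level, every band makes exactly one move. Bands below $b(\ell)$ do so in case (b), and all others in case (c). Each move invokes its band's table once per window. Hence the expansion packs every surviving token, and its charges and fees total $V^*$ per slot.

Let each real client follow the virtual client into which Lemma 3 packs it. The real weights packed into a virtual client sum to at most its weight, so the charges do not increase. Clients in a discarded set $Z$ receive empty patterns. They cost $O(\eta/\varepsilon)\Omega$ per slot.

Each token now carries real jobs whose total size is at most its own and whose windows contain its current window. Compression transfers these jobs to the new tokens. It remains to bound the cost of the jobs carried by discarded tokens.

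By (3), the token volume created per slot in band $\beta$ is at most

$$v_\beta=W\sum_{i\text{ in band }\beta}p_i/\tau_i,$$

where the sum is over real clients. No operation increases volume. There are at most $2m$ rounds of trimming, which lose at most $2\eta v_\beta$ in total. The contents of a token undergo at most one epoch compression and one compression before packing. The total loss is therefore at most $22\eta v_\beta$.

By (4), lost jobs cost at most $R_{\beta+1}/\varepsilon^2$ per unit of size. Every client of the band has $R_{\beta+1}\le\Theta r_i$. The added cost per slot is thus at most

$$\frac{22\eta W\Theta}{\varepsilon^2}\sum_i\frac{r_ip_i}{\tau_i}\le22\varepsilon\Omega.$$

This bound holds for every profile.

**Step 3: The ratio.** Attach each bin to the first slot of its window. Only the first segment uses the slots' own capacity, so superposing the segments gives a relaxed schedule with period $L_{\ell_{\max}}$. The clients set aside add at most $12\varepsilon\Lambda$ to its value, by (2).

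By Steps 1 and 2, Theorem 1 and (1), this value is at most $\mathrm{OPT}+O(\varepsilon)\Lambda$. Lemmas 1 and 2 then give $C_T(\pi)\le(1+O(\varepsilon))\mathrm{OPT}$ for every $T$.

To compute $U$, add the loss bounds from Step 2 and (2) to the chosen values $V^*$ and dedicated costs, and apply the formula in Lemma 2. The same estimates give $U\le(1+O(\varepsilon))\mathrm{OPT}$.

**Step 4: The running time.** All $\tau_i$ have polynomial bit length. There are therefore polynomially many levels, and polynomially many fees up to $2\Lambda L_{\ell_{\max}}$. A profile is determined by its first fee and at most $m$ increments, each with $O_\varepsilon(1)$ possibilities. Since $m=O_\varepsilon(\log N)$, there are polynomially many profiles.

We generate only reachable table entries. An incoming multiset has at most $N$ tokens, because a window receives at most one new token per client and compression never increases the count. It has $O_\varepsilon(1)$ kinds for each completed epoch and for each level of the current epoch. This gives $O_\varepsilon(\sqrt m)$ kinds in total.

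Within a band, there are $O_\varepsilon(m)$ possible sizes, $O(m)$ labels and $O_\varepsilon(m^2)$ trimmed multiplicities. The number of entries per table is therefore

$$2^{O_\varepsilon(\sqrt m\log m)}\le N^{O_\varepsilon(1)}.$$

To list the moves, split each kind into $2W$ parts in all $N^{O_\varepsilon(1)}$ ways, and retain one split for each trimmed outcome. A kind has $m^{O_\varepsilon(1)}$ outcomes, so the number of combinations obeys the same bound as above.

The patterns and splits of new jobs are described by vectors of $O_\varepsilon(1)$ counts. So are the placements of compressed tokens. Minimum-fee packing with $O_\varepsilon(1)$ sizes is a dynamic program over such vectors. Lemma 4 is used with $D\le W\Gamma$. All tables are thus computed in polynomial time.

To find one slot of the relaxed schedule and its bins, follow the stored choices through the nested blocks that contain it, with fixed tie-breaking. This takes polynomial time. The random choices in Lemma 2 take expected polynomial time. Rescaling $\varepsilon$ completes the proof. ∎

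### G. Proof of Theorem 3

**(i)** An instance of 3-Partition consists of $3q$ integers $p_i\in(B/4,B/2)$ with sum $qB$. It is strongly NP-complete to decide whether they can be split into $q$ sets of sum $B$ [14]. Take $q\ge2$, set $\phi_i=p_i$, and let $c=Bq(q-1)/2$.

If a partition exists, cycling through its sets gives $\mathrm{OPT}\le c$.

Suppose that none exists. In any slot $t\ge q$, the clients of age at least $k$ have weight at least $(q-k)B$, for $1\le k<q$. The clients of age at least $q$ have weight at least 1, since $q$ feasible sets cannot cover all clients. Summing over $k$ gives $\mathrm{OPT}\ge c+1$.

With $\varepsilon=1/(2c)$, the number $U$ distinguishes the two cases, and $1/\varepsilon$ is polynomially bounded.

**(ii)** For an integer $k\ge2$, put $\delta=k^{-2}$ and

$$p=(1,1,2\delta),\qquad \phi=(1,1,8\delta),\qquad B=2+\delta.$$

The index of client 3 is always at least $4B$. Clients 1 and 2 have index $B$ at age 0 and $3B$ at age 1. By induction, WICS serves client 3 and the older of the other two in every slot, with an arbitrary initial tie-break. Its cost is 1 per slot.

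Instead, serve $\{1,2\}$ for $k-1$ slots and $\{1,3\}$ for one slot, and repeat. The average cost is $1/k+4\delta(k-1)<5/k$. The ratio of WICS therefore exceeds $k/5$. ∎
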